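\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bone}{{\bm 1}}
\newcommand{\caS}{\mathcal{S}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Reaching the Optimum of a Monotone Submodular Function\\ with a Bounded Curvature by Enlarging the Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoshida showed that a monotone submodular function of total curvature $c$ can be maximized under a knapsack constraint with ratio $1-c/\eu-\epsilon$, which is tight up to $\epsilon$.
We determine how far this ratio can be raised by enlarging the knapsack.
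For fixed $c\in[0,1)$ and $\beta>1$, the best ratio that a randomized algorithm can guarantee with polynomially many value queries and $\beta$ times the budget is exactly $\min\{1,(1-c)\beta+c(1-\eu^{-\beta})\}$.
In particular, for fixed $c\in(0,1)$, the approximation threshold of minimum-weight submodular cover is $1+W\bigl(\frac{c}{\eu(1-c)}\bigr)$, where $W$ is the Lambert function.
This improves on the factor $1+\ln\frac{1}{1-c}$ given by Wolsey's analysis of the greedy method.
The cover result also has a tight version in which each element is charged according to its own curvature.

As an application, we show that beating these thresholds is NP-hard for the budget allocation problem.
\end{abstract}

\section{Introduction}

Let $f:2^E\to\bbR_+$ be a monotone submodular function with $f(\emptyset)=0$, given by a value oracle.
Let $w:E\to\bbR_+$ be a weight function, and let $n=|E|$.
This paper concerns the following pair of problems:
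\begin{align*}
  &\text{(knapsack)} && \text{maximize } f(S)\quad\text{subject to } w(S)\le 1,\\
  &\text{(cover)} && \text{minimize } w(S)\quad\text{subject to } f(S)\ge Q,
\end{align*}
where $Q\le f(E)$ is a given target.
In general, the first problem has approximation threshold $1-1/\eu$~\cite{NW,Svi}, and the second has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$~\cite{Feige}.

Better guarantees are possible when $f$ is close to linear.
The \emph{curvature of an element} $e$ and the \emph{total curvature} of $f$~\cite{CC} are
\[
  c_e=1-\frac{f(E)-f(E-e)}{f(e)}\qquad\text{and}\qquad c_f=\max_{e\in E}c_e .
\]
Yoshida~\cite{Yos} obtained the ratio $1-c_f/\eu-\epsilon$ for the knapsack problem.
A lower bound of Sviridenko, Vondr\'ak, and Ward~\cite{SVW} leaves no room for improvement as long as the output must fit in the knapsack.

We ask how much of the loss $c_f/\eu$ can be bought back with a larger budget, and at what budget the loss disappears.
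The answer is expressed by the function
\[
  r(c,\beta)=(1-c)\beta+c\,(1-\eu^{-\beta}),
\]
which satisfies $r(c,1)=1-c/\eu$.
Below, algorithms are randomized and succeed with probability at least $2/3$.
The symbol $C$ denotes an absolute constant, and the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters.

\begin{theorem}\label{the:knapsack}
  Fix $c\in[0,1)$ and $\beta>1$.
  Consider the knapsack problem with $c_f\le c$, and let $\mathrm{OPT}$ be its optimal value.
  \begin{itemize}
  \item[(i)] A set $S$ with $w(S)\le\beta$ and $f(S)\ge\min\{1,r(c,\beta)\}\,\mathrm{OPT}$ can be found in $O(n^{1/(\beta-1)+C})$ time.
  \item[(ii)] For any fixed $\epsilon>0$, guaranteeing $w(S)\le\beta$ and $f(S)\ge(r(c,\beta)+\epsilon)\,\mathrm{OPT}$ is impossible with $2^{o(n)}$ queries, even if all weights are equal.
  \end{itemize}
\end{theorem}

Thus, for $c<1$, a finite enlargement recovers the whole optimum.
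The critical enlargement is the solution $\beta=b(c)$ of $r(c,\beta)=1$, namely
\[
  b(c)=1+W\Bigl(\frac{c}{\eu(1-c)}\Bigr),
\]
where $W$ is the inverse of $x\mapsto x\eu^x$ on $\bbR_+$.
For the cover problem, we determine both the threshold and, up to an additive constant, the exponent of the query complexity.

\begin{theorem}\label{the:cover}
  Fix $c\in(0,1)$ and $\beta\ge1$, and consider the cover problem with $c_f\le c$.
  \begin{itemize}
  \item[(i)] If $\beta\ge b(c)$, then a $\beta$-approximate solution can be found in $O(n^{1/(\beta-1)+C})$ time.
  \item[(ii)] If $\beta<b(c)$, then $\beta$-approximation requires $2^{\Omega(n)}$ queries.
  \item[(iii)] If $1<\beta<2$, then $\beta$-approximation requires $\Omega(n^{1/(\beta-1)-1})$ queries.
  \end{itemize}
  Both lower bounds hold even if all weights are equal.
\end{theorem}

We have $b(c)=1+c/\eu+O(c^2)$ as $c\to0$, and $b(c)=\ln\frac1{1-c}-\ln\ln\frac1{1-c}+o(1)$ as $c\to1$.
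The table compares $b(c)$ with the best earlier bound that we know in terms of $c$ (see Section~\ref{subsec:related}).
\begin{center}
\begin{tabular}{l|cccc}
  $c$ & $0.1$ & $0.5$ & $0.9$ & $0.99$\\ \hline
  $1+\ln\frac1{1-c}$ & $1.105$ & $1.693$ & $3.303$ & $5.605$\\
  $b(c)$ & $1.039$ & $1.278$ & $2.101$ & $3.629$
\end{tabular}
\end{center}
By (iii), attaining $b(c)$ for small $c$ takes $n^{\eu/c-O(1)}$ queries.
This contrasts with the algorithm of~\cite{Yos}, in which the exponent of $n$ depends on neither $c$ nor $\epsilon$.

A single element can make the total curvature large.
Our last result replaces the worst element by an average over the solution with which we compare.
It is tight for every mixture of curvatures.

\begin{theorem}\label{the:elementwise}
  Fix $c\in(0,1)$ and $\epsilon\in(0,1)$, and consider the cover problem with $c_f\le c$.
  \begin{itemize}
  \item[(i)] In $O(n^{1/\epsilon+C})$ time, we can find a feasible set $S$ such that every feasible set $O$ satisfies
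  \[
    w(S)\le\sum_{e\in O}\max\{b(c_e),1+\epsilon\}\,w(e).
  \]
  \item[(ii)] Fix $c_1,\dots,c_m\in(0,c]$ and positive numbers $\alpha_1,\dots,\alpha_m$ with sum one.
  Suppose that some feasible set is promised to consist of $m$ parts, the $i$-th of which has weight $\alpha_i$ and contains only elements of curvature at most $c_i$.
  Then a feasible set of weight at most $\sum_i\alpha_i b(c_i)-\epsilon$ cannot be guaranteed with $2^{o(n)}$ queries.
  \end{itemize}
\end{theorem}

The motivating application in~\cite{Yos} is the budget allocation problem~\cite{AGT,SKIK}, where a budget is divided among media channels in order to reach customers.
Its cover version asks for the smallest budget that reaches a given expected number of customers.
In Section~\ref{sec:allocation}, we show that the thresholds $r(c,\beta)$ and $b(c)$ persist for this explicitly given problem unless $\mathrm{P}=\mathrm{NP}$.

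\subsection{Proof technique}

The exponential lower bounds hide a good set $O$ among elements that look like its members, following~\cite{NW,SVW}.
A set of weight $s$ that is chosen without knowing $O$ has value at most $r(c,s)$.
The main difficulty is to show that no instance is harder.

The algorithms in~\cite{SVW,Yos} write $f=g+\ell$, where $g$ is monotone submodular and $\ell$ is linear, and obtain about $(1-1/\eu)g(O)+\ell(O)$.
One might hope to obtain $(1-\eu^{-\beta})g(O)+\beta\ell(O)$, capped at $f(O)$, by running them $\beta$ times as long.
This guarantee is false, because an element cannot be bought twice.
For example, take the hard instance for $c=1$ as $g$, and put all of $\ell$ on one additional element of weight zero.
Then the extra budget adds nothing to the linear part.
Hence the aggregate bound $\ell(O)\ge(1-c)f(O)$, which suffices when $\beta=1$, is no longer enough.

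We use the curvature of individual elements instead.
Given a point $\bx$ of the knapsack polytope, we consider the vector with coordinates $\min\{1,\beta\bx(e)\}$.
Let $A$ be the set of coordinates that reach one.
The elements of $O\cap A$ miss the factor $\beta$ on their linear part.
On the other hand, if we contract $A$ before doing anything else, they also avoid the loss $\eu^{-\beta}$ on their submodular part.
In the contracted instance no coordinate is truncated, and the curvature bound still holds.

This argument yields a vector $\bv(\bx)$, independent of $O$, such that the scaled point has value at least
\[
  \min\{1,r(c,\beta)\}\,f(O)+\bv(\bx)\cdot(\bx-\bone_O).
\]
The map $\bv$ is discontinuous because $A$ depends on $\bx$, so we do not search for a stationary point.
We run online gradient ascent, which makes the last term almost nonnegative on average for any bounded $\bv$.
To obtain Theorem~\ref{the:elementwise}, we give each element its own factor $\beta_e$, and let the coordinates start growing at different times so that all of them finish together.

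Finally, a cover must meet its target exactly, whereas sampling causes an additive error.
We guess the most valuable light element \emph{outside} $O$ and keep it in reserve.
All light elements of larger value belong to $O$ and can be contracted.
The error is then small compared with the value of the reserve element, and a fraction of that element repairs it.

\subsection{Related work}\label{subsec:related}

Conforti and Cornu\'ejols~\cite{CC} introduced the curvature in their analysis of the greedy method.
The optimal ratio $1-c/\eu$ was obtained, up to $\epsilon$, for matroids in~\cite{SVW} and for a knapsack in~\cite{Yos}.
Feldman~\cite{Fel} simplified the joint maximization of $g$ and $\ell$ by discounting $g$ exponentially in time.
These results keep the original constraint.
Our algorithm requires $\beta>1$, and so it does not subsume that of~\cite{Yos}.

For the cover problem, Wolsey~\cite{Wol} bounded the ratio of the greedy method by the logarithm of the factor by which marginal values can decrease.
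In terms of the curvature of $f$, his analysis gives $1+\ln\frac1{1-c}$ once the last chosen element is disregarded; see also~\cite{IB}.
For general submodular functions, the trade-off between value and budget is studied in~\cite{CCr,FK}.
The constant $b(c)$ has appeared in other problems.
The hardness factor $1.463$ of Guha and Khuller~\cite{GK} for facility location equals $b(2/3)$, and ratios of the form $1+W(\theta/\eu)$ were obtained for activation edge cover in~\cite{KNS}.
We are not aware of an earlier tight bound for submodular cover in terms of the curvature.

Several of our tools are borrowed.
The exponentially weighted integral of gradients in $\bv$ comes from non-oblivious local search~\cite{FW,ZDCHY}.
The regret bound is due to Zinkevich~\cite{Zin}, and gradient methods were applied to submodular maximization in~\cite{HSK}.
The rounding is pipage rounding~\cite{AS,CCPV}, and the NP-hardness proof adapts the reduction of Feige~\cite{Feige}.

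\subsection{Organization}

Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:reduction} derives all the upper bounds from one theorem, which is proved in Section~\ref{sec:algorithm}.
Section~\ref{sec:lower} proves the query lower bounds, and Section~\ref{sec:allocation} treats the budget allocation problem.

\section{Preliminaries}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$, $f(e)=f(\{e\})$, and $f_S(T)=f(S\cup T)-f(S)$.
The characteristic vector of $S$ is $\bone_S$, and $w(\bx)=\sum_e w(e)\bx(e)$.
An element with $f(e)=0$ affects no value of $f$, so we assume that $f(e)>0$ for all $e$.
Running times count value queries and arithmetic operations on reals.

For $\bx\in[0,1]^E$, the random set $R(\bx)$ contains each $e$ independently with probability $\bx(e)$.
The \emph{multilinear extension} of $f$ is $F(\bx)=\E[f(R(\bx))]$.
It satisfies $\partial_eF(\bx)=\E[f_{R(\bx)-e}(e)]$ and $\partial_e\partial_{e'}F(\bx)\le0$~\cite{CCPV}.

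The function $r(c,\beta)$ is increasing and concave in $\beta\ge0$, and it is nonincreasing in $c$.
The first part of the following lemma is the decomposition of~\cite{SVW}.

\begin{lemma}\label{lem:curvature}
  Let $f$ be monotone and submodular with $c_f<1$.
  \begin{itemize}
  \item[(i)] Let $\ell(S)=\sum_{e\in S}(1-c_e)f(e)$ and $g=f-\ell$. Then $g$ is monotone and submodular, and $g(e)=c_ef(e)$.
  \item[(ii)] Let $H\subseteq E$ and $E'\subseteq E\setminus H$. With respect to the restriction of $f_H$ to $E'$, each $e\in E'$ has curvature at most $c_e$.
  \end{itemize}
\end{lemma}
\begin{proof}
  For $e\notin S$, submodularity gives $(1-c_e)f(e)\le f_S(e)\le f(e)$.
  Both claims follow.
\end{proof}

We use two standard tail bounds.
\begin{lemma}[Hoeffding~\cite{Hoe}, Azuma~\cite{Azu}]\label{lem:tail}
  Let $a>0$.
  \begin{itemize}
  \item[(i)] If $Z_1,\dots,Z_N$ are martingale differences with $|Z_i|\le M$, then $\Pr[\sum_iZ_i\le-aM\sqrt N]\le\exp(-a^2/2)$.
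  \item[(ii)] If $O$ is a uniformly random $k$-subset of a finite set and $S$ is a fixed subset, then $|S\cap O|$ exceeds its mean by $ak$ or more with probability at most $\exp(-2a^2k)$.
  \end{itemize}
\end{lemma}

\section{Reduction}\label{sec:reduction}

All our upper bounds are consequences of the following theorem.

\begin{theorem}\label{the:list}
  Let $c_f\le c<1$, $\rho\in(0,1]$, and $1<\beta\le\bar\beta$.
  Suppose that we are given numbers $\beta_e\in[\beta,\bar\beta]$ such that
  \begin{equation}\label{eq:factors}
    r(c_e,\beta_e)\ge\rho\qquad\text{for every }e\in E.
  \end{equation}
  Then we can compute a random family $\caS\subseteq2^E$ with the following property.
  For each $O\subseteq E$, with probability at least $2/3$, some $S\in\caS$ satisfies
  \[
    f(S)\ge\rho f(O)\qquad\text{and}\qquad w(S)\le\sum_{e\in O}\beta_ew(e).
  \]
  The running time is $n^{\lceil1/(\beta-1)\rceil+1}\cdot\poly\bigl(n,\bar\beta,\frac1{\beta-1},\frac1{1-c}\bigr)$.
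\end{theorem}

\begin{proof}[Proof of part (i) of Theorems~\ref{the:knapsack}, \ref{the:cover}, and~\ref{the:elementwise}]
  We add $\emptyset$ and $E$ to $\caS$, so that the selections below are always possible.

  For Theorem~\ref{the:knapsack}, take $\beta_e=\beta$ and $\rho=\min\{1,r(c,\beta)\}$.
  Output the most valuable member of $\caS$ of weight at most $\beta$, and compare it with an optimal set $O$.

  For Theorem~\ref{the:cover}, take $\beta_e=\beta$ and $\rho=1$.
  Condition~\eqref{eq:factors} holds because $\beta\ge b(c)$.
  Output the lightest member of $\caS$ of value at least $Q$, and again compare it with an optimal set $O$.

  For Theorem~\ref{the:elementwise}, do the same with $\beta_e=\max\{b(c_e),1+\epsilon\}$.
  The curvatures $c_e$ can be computed with $2n+1$ queries.
  Compare the output with a feasible set $O$ that minimizes $\sum_{e\in O}\beta_ew(e)$.
\end{proof}

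\section{Proof of Theorem~\ref{the:list}}\label{sec:algorithm}

Throughout this section, the hypotheses of Theorem~\ref{the:list} hold.
The functions $g$ and $\ell$ are those of Lemma~\ref{lem:curvature}, and $G$ is the multilinear extension of $g$.
Section~\ref{subsec:scaling} proves the key inequality.
Sections~\ref{subsec:ascent} and~\ref{subsec:rounding} turn it into a set, with small errors in value and weight.
Section~\ref{subsec:final} removes these errors.

\subsection{Scaling and saturated elements}\label{subsec:scaling}

Fix $\bx\in[0,1]^E$.
We call an element \emph{saturated} if it belongs to $A=\{e\mid\beta_e\bx(e)\ge1\}$.
For $u\ge0$, define $\by_u\in[0,1]^E$ by
\[
  \by_u(e)=\begin{cases}1&\text{if }e\in A,\\ \max\{0,\beta_e-u\}\,\bx(e)&\text{otherwise.}\end{cases}
\]
We think of $u$ as the remaining time.
We have $\by_u=\bone_A$ for $u\ge\bar\beta$, and the final point $\by(\bx):=\by_0$ has coordinates $\min\{1,\beta_e\bx(e)\}$.
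Define the vector $\bv=\bv(\bx)$ by
\[
  \bv(e)=\begin{cases}0&\text{if }e\in A,\\ \displaystyle\beta_e\ell(e)+\int_0^{\beta_e}\exp(-u)\,\partial_eG(\by_u)\,\mathrm du&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:key}
  For every $\bx\in[0,1]^E$ and $O\subseteq E$, we have
  \[
    F(\by(\bx))\ge\rho f(O)+\bv(\bx)\cdot(\bx-\bone_O).
  \]
\end{lemma}
\begin{proof}
  Let $\phi(u)=G(\by_u)-g(A)$ and $E_u=\{e\notin A\mid\beta_e>u\}$.
  The function $\phi$ is continuous and piecewise polynomial, and it vanishes for $u\ge\bar\beta$.
  Except at finitely many points,
  \[
    \sum_{e\in E_u}\bx(e)\,\partial_eG(\by_u)=-\phi'(u).
  \]
  The set $R(\by_u)$ always contains $A$.
  Since $g$ is monotone and submodular,
  \[
    \sum_{e\in O\cap E_u}\partial_eG(\by_u)\ge\E[g_{R(\by_u)}(O\cap E_u)]\ge g_A(O\cap E_u)-\phi(u).
  \]
  Subtract the second relation from the first, multiply by $\exp(-u)$, and integrate over $u\ge0$.
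  As $\int_0^\infty\exp(-u)(\phi(u)-\phi'(u))\,\mathrm du=\phi(0)$, we obtain
  \[
    \bv\cdot(\bx-\bone_O)\le\phi(0)-\int_0^\infty\exp(-u)\,g_A(O\cap E_u)\,\mathrm du+\sum_{e\notin A}\beta_e\ell(e)\bx(e)-\sum_{e\in O\setminus A}\beta_e\ell(e).
  \]

  Order the elements of $O\setminus A$ by nonincreasing $\beta_e$.
  Let $\Delta_e$ be the marginal gain of $e$ under $g$, given $A$ and the elements that precede $e$.
  Each set $O\cap E_u$ is a prefix of this order, so $g_A(O\cap E_u)=\sum_{e\in O\cap E_u}\Delta_e$.
  Hence the integral equals $\sum_{e\in O\setminus A}(1-\exp(-\beta_e))\Delta_e$.
  Moreover,
  \[
    F(\by(\bx))=f(A)+\phi(0)+\sum_{e\notin A}\beta_e\ell(e)\bx(e).
  \]
  Therefore,
  \begin{equation}\label{eq:key}
    F(\by(\bx))-\bv\cdot(\bx-\bone_O)\ge f(A)+\sum_{e\in O\setminus A}\Bigl((1-\exp(-\beta_e))\Delta_e+\beta_e\ell(e)\Bigr).
  \end{equation}

  We claim that $(1-\exp(-\beta_e))\Delta+\beta_e\ell(e)\ge\rho(\Delta+\ell(e))$ for every $\Delta\in[0,g(e)]$.
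  Both sides are affine in $\Delta$, so it suffices to check the endpoints.
  At $\Delta=0$, the claim follows from $\beta_e\ge1\ge\rho$.
  At $\Delta=g(e)=c_ef(e)$, it reads $r(c_e,\beta_e)f(e)\ge\rho f(e)$, which is~\eqref{eq:factors}.

  We have $\Delta_e\in[0,g(e)]$ and $\sum_{e\in O\setminus A}(\Delta_e+\ell(e))=f_A(O)$.
  Thus the right-hand side of~\eqref{eq:key} is at least $f(A)+\rho f_A(O)\ge\rho f(A\cup O)\ge\rho f(O)$.
\end{proof}

\subsection{Finding a fractional solution}\label{subsec:ascent}

Let $d\ge\max_ef(e)$, $B\ge0$, and $\eta\in(0,1)$.
Algorithm~\ref{alg:ascent} follows unbiased estimates of $\bv(\bx)$ inside the polytope
\[
  P=\Bigl\{\bx\in[0,1]^E\Bigm|\sum_{e\in E}\beta_ew(e)\bx(e)\le B\Bigr\}.
\]

\begin{algorithm}[t]
  \caption{$\textsc{Ascent}_\eta(f,d,B)$}\label{alg:ascent}
  \begin{algorithmic}[1]
    \State $N\gets\lceil(3n\bar\beta/\eta)^2\rceil$, $\mu\gets1/(\bar\beta d\sqrt N)$, and $\bx^1\gets\bm0$.
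    \For{$i=1,\dots,N$}
      \State Let $A$ and $\by_u$ be defined from $\bx^i$. Draw $u$ uniformly from $[0,\bar\beta]$, and draw $R=R(\by_u)$.
      \State $\hat\bv^i(e)\gets0$ for $e\in A$.
      \State $\hat\bv^i(e)\gets\beta_e\ell(e)+\bar\beta\exp(-u)\,g_{R-e}(e)$ for $e\notin A$ with $\beta_e>u$.
      \State $\hat\bv^i(e)\gets\beta_e\ell(e)$ for the remaining elements.
      \State $\bx^{i+1}\gets$ the Euclidean projection of $\bx^i+\mu\hat\bv^i$ onto $P$.
    \EndFor
    \State \Return $\by(\bx^1),\dots,\by(\bx^N)$.
  \end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ascent}
  Algorithm~\ref{alg:ascent} runs in $\poly(n,\bar\beta,1/\eta)$ time, and every output $\by$ satisfies $w(\by)\le B$.
  If $\sum_{e\in O}\beta_ew(e)\le B$, then with probability at least $5/6$, some output satisfies $F(\by)\ge\rho f(O)-\eta d$.
\end{lemma}
\begin{proof}
  Projecting onto a box intersected with one halfspace takes polynomial time.
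  The weight bound holds because $\by(\bx)$ has $e$-th coordinate at most $\beta_e\bx(e)$.

  Given the past, $\hat\bv^i$ has expectation $\bv(\bx^i)$.
  Its coordinates lie in $[0,\bar\beta d]$, because $g_{R-e}(e)\le g(e)$ and $g(e)+\ell(e)\le d$.
  Since $\bone_O\in P$, projection does not increase the distance to $\bone_O$, and so
  \[
    \|\bx^{i+1}-\bone_O\|^2\le\|\bx^i-\bone_O\|^2+2\mu\,\hat\bv^i\cdot(\bx^i-\bone_O)+\mu^2n\bar\beta^2d^2.
  \]
  Summing over $i$ and using $\|\bx^1-\bone_O\|^2\le n$ gives
  \[
    \sum_{i\in[N]}\hat\bv^i\cdot(\bx^i-\bone_O)\ge-n\bar\beta d\sqrt N.
  \]
  The quantities $(\bv(\bx^i)-\hat\bv^i)\cdot(\bx^i-\bone_O)$ are martingale differences of absolute value at most $n\bar\beta d$.
  By Lemma~\ref{lem:tail}, their sum is at least $-2n\bar\beta d\sqrt N$ with probability at least $1-\eu^{-2}>5/6$.
  In this event, some $i$ satisfies
  \[
    \bv(\bx^i)\cdot(\bx^i-\bone_O)\ge-3n\bar\beta d/\sqrt N\ge-\eta d,
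  \]
  and Lemma~\ref{lem:key} completes the proof.
\end{proof}

\subsection{Rounding}\label{subsec:rounding}

\begin{lemma}\label{lem:rounding}
  Suppose that $f(e)\le d$ and $w(e)\le\omega$ for all $e$.
  Given $\by\in[0,1]^E$, we can compute in $\poly(n,1/\eta)$ time a set $T$ with $w(T)\le w(\by)+\omega$ such that $f(T)\ge F(\by)-\eta d$ with probability at least $5/6$.
\end{lemma}
\begin{proof}
  First, raise all coordinates of weight zero to one.
  While there are two fractional coordinates $e$ and $e'$, consider the maximal segment in $[0,1]^E$ through $\by$ in the direction $\bone_e/w(e)-\bone_{e'}/w(e')$.
  The weight is constant on this segment, and $F$ is convex on it because $\partial_e\partial_{e'}F\le0$.
  Hence one endpoint has value at least $F(\by)$.
  Estimate $F$ at both endpoints within $\eta d/(2n)$, and move to the one with the larger estimate.

  Each step decreases the number of fractional coordinates and loses at most $\eta d/n$.
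  As $f$ takes values in $[0,nd]$, polynomially many samples make all of the at most $2n$ estimates accurate with probability at least $5/6$.
  Finally, round the remaining fractional coordinate, if any, up to one.
  This adds weight at most $\omega$ and does not decrease $F$.
\end{proof}

\subsection{Putting things together}\label{subsec:final}

Algorithm~\ref{alg:list} guesses the heaviest elements of $O$, a reserve element $e^*$, and the remaining budget.
By Lemma~\ref{lem:curvature}(ii), condition~\eqref{eq:factors} continues to hold for the functions passed to \textsc{Ascent}.

\begin{algorithm}[t]
  \caption{\textsc{Candidates}}\label{alg:list}
  \begin{algorithmic}[1]
    \State $t\gets\lceil1/(\beta-1)\rceil+1$, $\delta\gets\min\{1,\beta-1\}/2$, and $\eta\gets\delta(1-c)/2$.
    \State $\caS\gets$ the family of all subsets of $E$ of size at most $t$.
    \For{each $K\subseteq E$ with $|K|=t$}
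      \State $\omega\gets\min_{e\in K}w(e)$ and $E_1\gets\{e\in E\setminus K\mid w(e)\le\omega\}$. Add $K\cup E_1$ to $\caS$.
      \For{each $e^*\in E_1$ and each $j\in\{0,1,\dots,\lceil n\bar\beta/\delta\rceil\}$}
        \State $d\gets f(e^*)$, $H\gets K\cup\{e\in E_1\mid f(e)>d\}$, and $E_2\gets E_1\setminus H$.
        \For{each output $\by$ of $\textsc{Ascent}_\eta(f_H\text{ restricted to }E_2-e^*,\ d,\ j\delta\omega)$}
          \State Round $\by+\delta\bone_{e^*}$ to $T\subseteq E_2$ by Lemma~\ref{lem:rounding}, applied to $f_H$ on $E_2$.
          \State Add $H\cup T$ to $\caS$.
        \EndFor
      \EndFor
    \EndFor
    \State \Return $\caS$.
  \end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{the:list}]
  The running time follows from Lemmas~\ref{lem:ascent} and~\ref{lem:rounding}.
  Fix $O\subseteq E$.
  If $|O|\le t$, then $O\in\caS$ and we are done.
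  Otherwise, let $K$ consist of $t$ heaviest elements of $O$, so that $O\setminus K\subseteq E_1$.
  If $E_1\subseteq O$, then $O=K\cup E_1\in\caS$.

  In the remaining case, let $e^*$ maximize $f(e)$ over $e\in E_1\setminus O$.
  This choice ensures that $H\subseteq O$ and $O':=O\setminus H\subseteq E_2-e^*$.
  Every $e\in E_2$ satisfies $f_H(e)\le d$ and $w(e)\le\omega$.
  Since $\sum_{e\in O'}\beta_ew(e)\le n\bar\beta\omega$, we can choose $j$ so that
  \[
    \sum_{e\in O'}\beta_ew(e)\le j\delta\omega\le\sum_{e\in O'}\beta_ew(e)+\delta\omega.
  \]

  We first bound the value.
  Let $F_H$ be the multilinear extension of $f_H$ on $E_2$.
  By Lemma~\ref{lem:ascent}, with probability at least $5/6$, some output $\by$ satisfies $F_H(\by)\ge\rho f_H(O')-\eta d$.
  The marginal gain of $e^*$ under $f$ is at least $(1-c)d$ on every set that does not contain $e^*$.
  Hence adding $\delta\bone_{e^*}$ increases $F_H$ by at least $\delta(1-c)d=2\eta d$.
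  With probability at least $5/6$, rounding this vector loses at most $\eta d$.
  Thus, with probability at least $2/3$,
  \[
    f(H\cup T)\ge f(H)+\rho f_H(O')\ge\rho f(O).
  \]

  We next bound the weight.
  We have
  \[
    w(H\cup T)\le w(H)+j\delta\omega+\delta\omega+\omega\le w(H)+\sum_{e\in O'}\beta_ew(e)+(1+2\delta)\omega.
  \]
  The last term is paid for by $K$, which is bought without any enlargement:
  \[
    (1+2\delta)\omega\le\beta\omega\le(\beta-1)t\omega\le\sum_{e\in K}(\beta_e-1)w(e).
  \]
  Since $K\subseteq H$, we conclude that $w(H\cup T)\le\sum_{e\in O}\beta_ew(e)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, all hard instances are random.
By averaging over the random bits of an algorithm, it suffices to consider deterministic algorithms.

\subsection{Beyond the threshold}

\begin{theorem}\label{the:lower}
  Fix $\epsilon>0$ and, for $i\in[m]$, numbers $c_i\in[0,1]$, $\beta_i>0$, and $\alpha_i>0$ with $\sum_i\alpha_i=1$.
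  Let $\rho=\max_ir(c_i,\beta_i)$.
  There exists $\gamma>0$ such that the following holds for every sufficiently large multiple $n$ of $m$.
  There are a partition $E=E_1\cup\dots\cup E_m$, a weight function that is constant on each part, a number $Q$, and a random pair $(f,O)$ such that:
  \begin{itemize}
  \item[(i)] $f$ is monotone and submodular, the elements of $E_i$ have curvature at most $c_i$, $f(O)=Q$, and $w(O\cap E_i)=\alpha_i$;
  \item[(ii)] any algorithm making at most $2^{\gamma n}$ queries outputs a set $S$ with $w(S)\le\sum_i\alpha_i\beta_i$ and $f(S)\ge(\rho+\epsilon)Q$ with probability at most $2^{-\gamma n}$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Choose $\eta\in(0,1/3)$ with $\rho/(1-\eta)<\rho+\epsilon$.
  Let $\Lambda=\ln(1/\eta)$ and $k=\lfloor\eta n/(2m\Lambda)\rfloor$.
  Each part $E_i$ has $n/m$ elements, each of weight $\alpha_i/k$.
  Let $O_i$ be a uniformly random $k$-subset of $E_i$, and let $O=\bigcup_iO_i$.

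  Define $\psi:[0,1]\to\bbR$ by
  \[
    \psi(x)=\begin{cases}\exp(-x)&\text{if }x\le\eta,\\ \exp(-\eta)(1+\eta-x)&\text{otherwise.}\end{cases}
  \]
  This function is positive, decreasing, and convex.
  It satisfies $|\psi'|\le1$, $\psi(x)\le\exp(-x)$, and $\psi(1)\le\eta$.
  For $T\subseteq E_i$, let
  \[
    q_i(T)=\psi\Bigl(\frac{|T\cap O_i|}{k}\Bigr)\exp\Bigl(-\frac{|T\setminus O_i|}{k}\Bigr),\qquad
    f_i(T)=(1-c_i)\frac{|T|}{k}+c_i\min\{1-\eta,\,1-q_i(T)\}.
  \]
  Let $\nu_i=\alpha_i/(1-c_i+c_i\exp(-\beta_i))$, and define $f(S)=\sum_i\nu_if_i(S\cap E_i)$.

  We check (i).
  Adding an element to $T$ decreases $q_i(T)$ by an amount in $[0,1/k]$, and this amount is nonincreasing in both $|T\cap O_i|$ and $|T\setminus O_i|$.
  Hence $1-q_i$ is monotone and submodular, and so is its truncation at $1-\eta$.
  All marginal gains of $f_i$ lie in $[(1-c_i)/k,1/k]$, which gives the curvature bound.
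  Finally, $Q:=f(O)=\sum_i\nu_i(1-c_i\eta)$ does not depend on the choice of $O$, and $Q\ge(1-\eta)\sum_i\nu_i$.

  To see (ii), write $s_i=|S\cap E_i|/k$ and consider the function
  \[
    \bar f(S)=\sum_i\nu_i\bigl((1-c_i)s_i+c_i\min\{1-\eta,\,1-\exp(-s_i)\}\bigr),
  \]
  which is independent of $O$.
  If $|S\cap O_i|\le\eta k$, then the $i$-th terms of $f(S)$ and $\bar f(S)$ agree by the definition of $\psi$.
  If $s_i\ge\Lambda$, then they agree because both minima equal $1-\eta$.
  If $s_i<\Lambda$, then $|S\cap O_i|$ has mean at most $\eta k/2$.
  By Lemma~\ref{lem:tail}, every fixed set $S$ therefore satisfies
  \[
    \Pr[f(S)\ne\bar f(S)]\le m\exp(-\eta^2k/2).
  \]

  Run the algorithm with the oracle $\bar f$.
  Its queries and its output are then fixed sets.
  For a sufficiently small $\gamma>0$, the union bound shows that $f$ and $\bar f$ agree on all of them with probability at least $1-2^{-\gamma n}$.
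  In this event, the algorithm behaves identically on $f$, and its output $S$ satisfies $f(S)=\bar f(S)$.

  Suppose that $w(S)=\sum_i\alpha_is_i\le\sum_i\alpha_i\beta_i$.
  We chose $\nu_i$ so that the concave function $s\mapsto\nu_ir(c_i,s)$ has slope $\alpha_i$ at $\beta_i$.
  Hence
  \[
    \bar f(S)\le\sum_i\nu_ir(c_i,s_i)\le\sum_i\nu_ir(c_i,\beta_i)+\sum_i\alpha_i(s_i-\beta_i)\le\rho\sum_i\nu_i<(\rho+\epsilon)Q.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of part (ii) of Theorems~\ref{the:knapsack}, \ref{the:cover}, and~\ref{the:elementwise}]
  For Theorem~\ref{the:knapsack}, apply Theorem~\ref{the:lower} with $m=1$, $c_1=c$, and $\beta_1=\beta$, and note that $\mathrm{OPT}\ge Q$.

  For Theorem~\ref{the:cover}, use the same parameters.
  Since $\beta<b(c)$, we have $\rho<1$, and we may take $\epsilon=1-\rho$.
  The optimal cover has weight at most $w(O)=1$, so a $\beta$-approximate cover has weight at most $\beta$ and value at least $Q$.

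  For Theorem~\ref{the:elementwise}, take $\beta_i=b(c_i)-\epsilon>0$.
  Again $\rho<1$, and we apply Theorem~\ref{the:lower} with $1-\rho$ in place of $\epsilon$.
\end{proof}

\subsection{The exponent of the query complexity}

\begin{proof}[Proof of Theorem~\ref{the:cover}(iii)]
  Let $k=\lceil1/(\beta-1)\rceil-1$.
  Then $k\ge1$ and $\beta k<k+1$.
  Give every element weight one, let $O$ be a uniformly random $k$-subset of $E$, and let $\theta=c/(2n)$.
  Define $f(S)=|S|-\theta|S|^2$ for $S\ne O$, and define $f(O)=Q:=k-\theta k^2+\theta$.

  The second differences of $j\mapsto j-\theta j^2$ equal $-2\theta$, and the exceptional value at $O$ changes each of them by at most $\theta$.
  Hence $f$ is submodular.
  Every marginal gain is at least $1-2n\theta=1-c$, and $f(e)\le1$.
  Thus $f$ is monotone and $c_f\le c$.

  The set $O$ is the only feasible set with at most $k$ elements, so it is the only $\beta$-approximate solution.
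  Queries to other sets return values that do not depend on $O$.
  An algorithm making $q$ queries therefore succeeds with probability at most $(q+1)/\binom nk$.
  It follows that $q=\Omega(n^k)$, and $k\ge1/(\beta-1)-1$.
\end{proof}

\section{The Budget Allocation Problem}\label{sec:allocation}

We recall the formulation in~\cite[Section~5]{Yos}.
A bipartite graph joins channels to customers, and $\Gamma(u)$ is the set of channels adjacent to a customer $u$.
A channel $a$ offers a set $E_a$ of trials, each of weight $w(a)$, and $|E_a|$ is its capacity.
Each trial fails on each adjacent customer independently with probability $p(a)$.
A set $S\subseteq E=\bigcup_aE_a$ of trials reaches
\[
  f(S)=\sum_u\Bigl(1-\prod_{a\in\Gamma(u)}p(a)^{|S\cap E_a|}\Bigr)
\]
customers in expectation.

The function $f$ is monotone and submodular.
By~\cite[Corollary~5.3]{Yos}, its curvature is bounded away from one when the capacities and the customer degrees are bounded and $p$ is bounded away from zero.
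Theorems~\ref{the:knapsack}--\ref{the:elementwise} then give polynomial-time algorithms.
We now show that the explicit description of $f$ does not allow a better guarantee in terms of $c_f$.

\begin{theorem}\label{the:np}
  Fix $c\in(0,1)$, $\beta\ge1$, and $\epsilon>0$.
  Given numbers $k$ and $Q$ and an instance with unit weights, unit capacities, $p\equiv0$, and $c_f\le c$, it is NP-hard to distinguish the following cases:
  \begin{itemize}
  \item[(i)] some $k$ channels reach $Q$ customers;
  \item[(ii)] every set of at most $\beta k$ channels reaches at most $(r(c,\beta)+\epsilon)Q$ customers.
  \end{itemize}
  In particular, for $\beta<b(c)$, it is NP-hard to approximate the cover version within $\beta$ on instances with $c_f\le c$.
\end{theorem}

We reduce from the following form of Label Cover.
An instance consists of a regular $h$-uniform hypergraph $(V,\mathcal E)$, alphabets $\Sigma$ and $\Sigma'$, and maps $\pi_{q,v}:\Sigma\to\Sigma'$ for $v\in q\in\mathcal E$.
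A labeling $\sigma:V\to\Sigma$ \emph{strongly satisfies} $q$ if the $h$ values $\pi_{q,v}(\sigma(v))$ with $v\in q$ are all equal.
It \emph{weakly satisfies} $q$ if some two of them are equal.

\begin{lemma}[\cite{Feige}; see~\cite{DMMS,BFF} for this form]\label{lem:lc}
  For every integer $h\ge2$ and every $\delta>0$, there is a fixed alphabet $\Sigma'$ with $|\Sigma'|\ge2$ for which it is NP-hard to distinguish the following cases: some labeling strongly satisfies all hyperedges, or no labeling weakly satisfies more than a $\delta$ fraction of them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{the:np}]
  By decreasing $c$ slightly, we may assume that it is rational.
  Let $h$ be a large integer, let $\eta>0$ be small, and take an instance from Lemma~\ref{lem:lc} with $\delta=\eta^3/(\beta h)^2$.
  Let $k=|V|$, and number the vertices of each hyperedge $q$ as $v_{q,1},\dots,v_{q,h}$.

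  The channels are the pairs $(v,l)\in V\times\Sigma$.
  The \emph{shared} customers are the pairs $(q,z)\in\mathcal E\times[h]^{\Sigma'}$.
  The channel $(v_{q,j},l)$ is adjacent to $(q,z)$ if $z(\pi_{q,v_{q,j}}(l))=j$.
  By regularity, all channels have the same number $D\ge h$ of shared customers, and there are $kD$ shared customers in total.
  We also give each channel $D'=\lceil D(1-c)/c\rceil$ private customers.
  Then $c_f\le c':=D/(D+D')$, and $c-1/h\le c'\le c$.
  Let $Q=k(D+D')$.

  If $\sigma$ strongly satisfies all hyperedges, then the $k$ channels $(v,\sigma(v))$ reach every shared customer.
  Hence they reach $Q$ customers.

  Suppose instead that no labeling weakly satisfies more than a $\delta$ fraction of the hyperedges, and let $|S|\le\beta k$.
  Let $L_v=\{l\mid(v,l)\in S\}$ and $m_q=\sum_{v\in q}|L_v|$.
  By regularity, the average of $m_q$ is at most $\beta h$.
  Hence at most an $\eta$ fraction of the hyperedges have $m_q>\beta h/\eta$.
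  Call any other hyperedge $q$ \emph{colliding} if the sets $\pi_{q,v}(L_v)$ with $v\in q$ are not pairwise disjoint.
  Label each $v$ with a uniformly random member of $L_v$, or arbitrarily if $L_v=\emptyset$.
  This weakly satisfies each colliding hyperedge with probability at least $(\eta/(\beta h))^2$.
  By the choice of $\delta$, at most an $\eta$ fraction of the hyperedges are colliding.

  For each remaining hyperedge $q$, whether $(q,z)$ is reached depends on at most $m_q$ coordinates of $z$.
  On each of these coordinates, exactly one of the $h$ values causes $(q,z)$ to be reached.
  So $S$ reaches at most a $1-(1-1/h)^{m_q}$ fraction of the customers $(q,z)$.
  This bound is concave and increasing in $m_q$, and Jensen's inequality gives
  \[
    \frac{f(S)}{Q}\le(1-c')\beta+c'\Bigl(1-\Bigl(1-\frac1h\Bigr)^{\beta h}+2\eta\Bigr).
  \]
  For sufficiently large $h$ and small $\eta$, the right-hand side is at most $r(c,\beta)+\epsilon$.
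  The last statement of the theorem follows by taking $\epsilon<1-r(c,\beta)$.
\end{proof}

\end{document}
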